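# The Sample-Complexity of General Reinforcement Learning, Class by Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise the number of mistakes needed to learn a given class of history-based environments. So that the learner cannot hide in a trap, an adversary may restart it about once per horizon. We introduce the *challenge number* and prove that it is a lower bound for every class. On every class of $N$ environments, one algorithm attains it up to $\log N$ and factors in the horizon and accuracy. For infinite classes with noisy observations and arbitrary rewards, the optimal number of mistakes in $T$ steps is bounded, logarithmic, roughly $\sqrt T$, or linear, and we give the exact criterion for each case. It is bounded if and only if the class is totally bounded. All upper bounds also hold without restarts.

**Contents.** 1 Introduction · 2 Notation · 3 The Challenge Number · 4 Finite Case · 5 Compact Case · 6 Unbounded Environment Classes · 7 Lower Bound · 8 Conclusions · A Technical Results · B Table of Notation

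## 1 Introduction

A reinforcement learner makes a mistake at a time-step if its behaviour from then on is more than $\epsilon$ worse than optimal. The sample-complexity of a class of environments is the best high-probability bound on the number of mistakes. In *general* reinforcement learning there is no Markov assumption, and each observation may depend on the whole past.

Lattimore, Hutter and Sunehag (2013), LHS for short, showed that their algorithm MERL makes $\tilde O(N)$ mistakes on any class of $N$ environments, and that some classes require this many. For structured classes the bound can be exponentially too large. Their work leaves two questions.

1. What is the sample-complexity of a *given* class, and can one general algorithm approach it?
2. Compactness is sufficient for a finite bound. When is it necessary?

LHS also identified an obstacle. An agent that jumps into a trap earns nothing, but never makes another mistake. We remove this loophole by reading the discount $\gamma$ as a survival probability. After each step the agent's current *life* ends with probability $1-\gamma$, and an adversary chooses the history from which the next life starts. The agent keeps its memory.

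Let $\Lambda(\epsilon,\delta)$ be the optimal sample-complexity under such restarts, with values normalised to $[0,1]$, and let $H=1/(1-\gamma)$. The first question is answered by the challenge number $\chi_\epsilon$, defined in Section 3.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. For every class of $N$ environments, with $m=\chi_\epsilon+\epsilon^{-2}$,*
$$\Lambda(\epsilon/2,\delta)\ \ge\ 2^{-16}\chi_\epsilon-\epsilon^{-2},\qquad \Lambda(5\epsilon,\delta)=O\Big(\frac{H\log m}{\epsilon}\cdot m\log\frac N\delta\Big).$$
*If $\gamma=0$, the factor $H\log m/\epsilon$ can be dropped. The algorithm behind the upper bound satisfies the same bound without restarts.*

The constants are absolute. In particular they do not depend on the numbers of actions and observations, so the case $\gamma=0$ already covers episodic learning with adversarial contexts, where an action is a whole policy.

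The second question is answered by a classification of all classes (Theorem 9). Suppose that observation probabilities are bounded away from zero and that all reward functions are allowed. For small $\epsilon$, the optimal number of mistakes in $T$ steps is as follows.

| Class | Mistakes |
|---|---|
| totally bounded | $O(1)$ |
| not totally bounded, finite fat-shattering dimensions, finite challenge numbers | $\Theta(\log T)$ |
| finite fat-shattering dimensions, some infinite challenge number | $\tilde\Theta(\sqrt T)$ |
| some infinite fat-shattering dimension | $\Theta(T)$ |

The lower bounds in both theorems use restarts. Proposition 11 shows that without them, even in the absence of traps, changing divergences by a constant factor can move the sample-complexity from zero to a power of $N$.

**Related work.** The criterion is due to Kakade (2003). Refined bounds are known for finite Markov decision processes (MDPs); see Lattimore and Hutter (2012) and Zhang et al. (2021). For arbitrary finite classes, the bounds of LHS and the earlier prediction bounds of Diuk et al. (2009) depend only on the size of the class.

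The eluder dimension (Russo and Van Roy, 2013) gives sufficient conditions for efficient exploration. Foster et al. (2020) show that a weak form of it is necessary for logarithmic regret in contextual bandits with adversarial contexts. It is not necessary when observations carry side information. The decision-estimation coefficient (Foster et al., 2021, 2023) characterises regret and policy identification up to an estimation factor such as $\log N$. We follow that work in separating estimation from exploration and in using Hellinger distance. Section 3 shows, however, that a class with small regret can have sample-complexity of order $N$.

The closest classification is the trichotomy of Raman et al. (2024) for noiseless apple tasting (Helmbold et al., 2000). It concerns two actions, deterministic labels and no dynamics, and it has no logarithmic case. Bartók et al. (2014) classify finite partial monitoring games.

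The challenge number is the dual of an online version of the allocation program of Graves and Lai (1997). Its use as a potential follows the relaxation method of Rakhlin et al. (2012).

## 2 Notation

**General.** We write $(z)_+=\max\{z,0\}$. For a finitely supported non-negative measure $y$, the total mass is $|y|$ and the integral of $f$ is $\langle y,f\rangle$. By *distance* we mean the squared Hellinger distance $D(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2\in[0,1]$. Its square root is a metric, and data processing does not increase it. For $f\in[0,1]$ and events $F$,
$$|\mathbf E_Pf-\mathbf E_Qf|\le\sqrt{2D(P,Q)},\qquad P(F)\le2Q(F)+4D(P,Q).\tag{1}$$

**Environments and policies.** The sets $A$ of actions and $\mathcal O$ of observations are finite, and a history is an element of $(A\times\mathcal O)^*$. An environment $\nu$ assigns a distribution $\nu(\cdot|h,a)$ on $\mathcal O$ to every history and action. The true environment $\mu$ lies in a known class $\mathcal M$.

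Fix a set $\mathcal R$ of reward functions from histories to $[0,1]$. In LHS the reward is part of the observation, and $\mathcal R$ contains only the function that reads it off. A *position* is a pair $x=(h,r)$ with $r\in\mathcal R$.

A life starts at a position, which the agent is told. At each step the agent tosses a coin, meaning an independent uniform variable. It then acts, observes, and earns the reward of the extended history. The life then ends with probability $1-\gamma$, independently of everything else. Here $\gamma\in[0,1)$.

A policy $\pi$ maps the record $z$ of the current life, including the current coin, to an action. Its value at step $t$ is
$$V^\pi_\nu(z)=(1-\gamma)\,\mathbf E\Big[\sum_{j\ge0}\gamma^jr_{t+j}\,\Big|\,z\Big],$$
computed as if the life never ended. This equals the expected reward at the last step of the life. Conditional laws are defined by the transition kernels, even on records of probability zero. The optimal value is $V^*_\nu(x)$, and $\pi^*_\nu$ is a deterministic policy attaining it everywhere. A step at position $x$ with record $z$ is an *$\epsilon$-mistake for $\nu$* if $V^*_\nu(x)-V^\pi_\nu(z)>\epsilon$.

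Let $D^\pi_{x,\rho}(\nu)$ be the distance between the laws, under $\nu$ and $\rho$, of the complete record of a life that follows $\pi$ from $x$. Summing over non-empty action-observation sequences $\omega$,
$$D^\pi_{x,\rho}(\nu)=\tfrac12\sum_\omega(1-\gamma)\gamma^{|\omega|-1}\,\pi(\omega)\Big(\sqrt{\nu(\omega)}-\sqrt{\rho(\omega)}\Big)^2.\tag{2}$$
Here $\nu(\omega)$ is the product of the observation probabilities, and $\pi(\omega)$ is the probability that the coins produce the actions of $\omega$. The terms with $|\omega|>k$ contribute at most $\gamma^k$.

**Sample-complexity.** An adversary that knows $\mu$ and the past chooses each starting position. For measurability, each adversary uses countably many positions. The agent chooses the policy for each life from everything it has seen.

We define $\Lambda_T(\epsilon,\delta)$ as the least $k$ for which some agent has the following guarantee. For all $\mu\in\mathcal M$ and all adversaries, with probability at least $1-\delta$, at most $k$ of the first $T$ steps are $\epsilon$-mistakes for $\mu$. We put $\Lambda=\Lambda_\infty$. *Without restarts* refers to one endless life, which is the criterion of LHS with coins allowed.

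## 3 The Challenge Number

Fix $\epsilon\in(0,1/2]$. A *reference* is any environment $\rho$, not necessarily in $\mathcal M$. It stands for what the world appears to be.

**Challengers and costs.** An environment $\nu\in\mathcal M$ *challenges* $\rho$ at $x$ if $V^*_\nu(x)>V^*_\rho(x)+\epsilon$. By (1), a challenger satisfies
$$D^{\pi^*_\nu}_{x,\rho}(\nu)>\epsilon^2/2.\tag{3}$$
The *cost* $c^\pi_{x,\rho}$ is the probability, under $\rho$, that a life following $\pi$ from $x$ contains an $\epsilon$-mistake for $\rho$.

The *repaired* policy $\pi^\circ$ follows $\pi$ until it would first make such a mistake, and follows $\pi^*_\rho$ from that step on. Repairing only increases values under $\rho$, so $\pi^\circ$ makes no $\epsilon$-mistake for $\rho$ on any record. Lemma 12(b) in the appendix gives
$$D^\pi_{x,\rho}\le2D^{\pi^\circ}_{x,\rho}+2c^\pi_{x,\rho}.\tag{4}$$

**Definition 2.** Let $(x_i,\rho_i,y_i)_{i\le n}$ be a random sequence with finitely many outcomes and random length $n\ge0$. Each $y_i$ is a finitely supported non-negative measure on the challengers of $\rho_i$ at $x_i$. Let $\mathcal F_i$ be generated by the first $i$ terms. The sequence is *$m$-elusive* if, for every $i\le n$ and every policy $\pi$,
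$$m\,\mathbf E\Big[\sum_{j\ge i}\big\langle y_j,D^\pi_{x_i,\rho_i}\big\rangle\,\Big|\,\mathcal F_i\Big]\ \le\ c^\pi_{x_i,\rho_i}+|y_i|.\tag{5}$$
Its *mass* is $\mathbf E\sum_i|y_i|$. The *challenge number* $\chi_\epsilon(\mathcal M)$ is the supremum of all $m>0$ for which there is an $m$-elusive sequence of mass one, and is zero if there is none.

The measures $y_i$ together form a prior on the truth. The left side of (5) measures what a life at $x_i$ reveals about the present and future challengers. The inequality says that this information has to be paid for. Either the agent acts badly according to the reference, or it spends time at the position where the true environment offers something better.

Inequality (5) survives decreasing $m$, scaling all the $y_i$ down by a common factor, and deleting terms by a rule that does not look ahead. If it holds given more information than $\mathcal F_i$, then it holds given $\mathcal F_i$. In particular, mixtures of $m$-elusive sequences are $m$-elusive.

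**Proposition 3.**

(a) *For finite unions, $\chi_\epsilon(\bigcup_k\mathcal M_k)\le2\sum_k\chi_\epsilon(\mathcal M_k)$.*

(b) *Suppose $\mathcal M$ is a union of $N$ sets, within each of which the value of every policy at every position varies by at most $\epsilon/2$. Then $\chi_\epsilon\le32N/\epsilon^2$.*

(c) *Let $\mathrm{el}_\epsilon$ be the supremum of the lengths of eluder sequences. These are sequences $(x_j,\pi_j,\nu_j)$ with $\nu_j\in\mathcal M$ such that, for some $\nu_*\in\mathcal M$ and all $j$,*
$$D^{\pi_j}_{x_j,\nu_*}(\nu_j)\ge\epsilon^2/8,\qquad\sum_{i<j}D^{\pi_i}_{x_i,\nu_*}(\nu_j)\le4.$$
*Then $\chi_\epsilon\le2\,\mathrm{el}_\epsilon+18/\epsilon^2$.*

**Proof.** Take an $m$-elusive sequence of mass one, and delete the terms with $y_i=0$.

(a) We may take the classes disjoint. If $m>2\sum_k\chi_\epsilon(\mathcal M_k)$, choose $\alpha_k>\chi_\epsilon(\mathcal M_k)/m$ with sum $1/2$. For each $k$, restrict every $y_i$ to $\mathcal M_k$, and delete the term if the restriction has mass below $\alpha_k|y_i|$. The total mass deleted is at most $1/2$, so some $k$ retains mass at least $\alpha_k$. Dividing its measures by $\alpha_k$ gives an $m\alpha_k$-elusive sequence of mass at least one, a contradiction.

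(b) By (a), it suffices to show $m\le16/\epsilon^2$ for one such set. Choose $\nu$ in the support of $y_1$ and put $\pi=\pi^*_\nu$. Every member of the set values $\pi$ at $x_1$ more than $\epsilon/2$ above $\rho_1$, so $D^\pi_{x_1,\rho_1}\ge\epsilon^2/8$ on the set. Taking expectations in (5) with $i=1$ gives $m\epsilon^2/8\le2$.

(c) Give every environment a score of zero, and read the terms in order. While some $\nu$ in the support of $y_i$ has score below one, pick it and add $D^{\pi^*_\nu}_{x_i,\rho_i}$ to the score function. This terminates by (3). Let $R$ be the largest possible total number of picks. By (5),
$$1\le\mathbf E\sum_j\langle y_j,\text{score after term }j\rangle\le\frac1m\,\mathbf E\sum_i\ \sum_{\text{picks at }i}(1+|y_i|)\le\frac{2R}m.$$
Let $\nu_*$ be the last pick. At most $8/\epsilon^2$ earlier picks added $\epsilon^2/8$ or more to its score. The other earlier picks form an eluder sequence. The first condition follows from (3) and the triangle inequality for $\sqrt D$. The second follows in the same way, because $\nu_j$ and $\nu_*$ both had score below one when $\nu_j$ was picked. Hence $R\le\mathrm{el}_\epsilon+1+8/\epsilon^2$. ∎

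Together with Theorem 1, part (a) shows that sample-complexity is subadditive under unions, up to the slack in that theorem. A union of singletons gives the linear dependence on $N$ found by LHS.

**Examples.** Let $\gamma=0$ and $\epsilon<1/2$.

*Apples.* A safe action pays $1/2$ and reveals nothing. Tasting pays $1$ at time $i$ in $\nu_i$, for $1\le i\le N$, and otherwise pays $0$. In $\nu_0$ it always pays $0$. Take $x_i$ at time $i$, $\rho_i=\nu_0$, and let $y_i$ put mass $1/N$ on $\nu_i$. For a policy that tastes with probability $p$, (5) reads $mp/N\le p+1/N$. So $\chi_\epsilon\ge N$, although this two-action contextual bandit has regret $O(\sqrt{T\log N})$.

*A revealing action.* Add an action that pays nothing and announces the environment. Then $\Lambda\le1$, and so $\chi_\epsilon=O(\epsilon^{-2})$ by Theorem 1. Yet $\mathrm{el}_\epsilon\ge N$.

*Guessing.* The observations repeat an unknown $n$-bit string, and the agent is paid for guessing the next bit. If one environment challenges then all do, and the uniform policy has $D\ge\epsilon^2/4$ for all of them. As in (b), $\chi_\epsilon\le8/\epsilon^2$. A random string forces $\Omega(n)=\Omega(\log N)$ mistakes, so the dependence on $\log N$ in Theorem 1 cannot be removed.

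## 4 Finite Case

Like MERL, the algorithm keeps a set of plausible environments and interrupts exploitation to test them. It differs in how the tests are chosen. It tests only challengers, and it tests all of them at once. It pays for a test only if the test also reduces the exploration that may be needed later.

Assume $\chi_\epsilon<\infty$. Put $m=\chi_\epsilon+\epsilon^{-2}$ and $\eta=1/(32m^2)$, and let $d$ be the least positive integer with $\gamma^d\le\eta/4$. Then $H/2\le d=O(H\log m)$. Set
$$\zeta=\frac{\eta}{2^{13}d},\qquad q=\frac1{1+(d-1)/\epsilon},\qquad L=\log\frac{6N}\delta,\qquad B=2^{10}L.$$

**Forecasting.** A *query* is a pair $(h,a)$. An *expert* maps each finite sequence of queries to a distribution on $\mathcal O$. A set of $N$ experts is a *$(\zeta,T)$-cover* if, for each $\mu\in\mathcal M$ and each sequence of $T$ queries, one expert is within distance $\zeta$ of $\mu(\cdot|h_t,a_t)$ for all $t\le T$. A finite class is its own cover with $T=\infty$. Later sections use other covers.

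Lemma 5 combines the experts into a deterministic forecaster. At the start of a life, its predictions along all possible continuations define a reference $\rho$.

**The model class.** Every $\nu\in\mathcal M$ has a score $G(\nu)\ge0$, and is *active* while $G(\nu)\le B-1$. Let $K$ be the set of measures $\mathbf E\sum_iy_i$ arising from $m$-elusive sequences. It is convex and contains $0$. Since $m>\chi_\epsilon$, every $u\in K$ has $|u|<1$. The potential is
$$\Phi(G)=\sup_{u\in K}\langle u,B-G\rangle\in[0,B].$$
It is non-increasing in $G$ and 1-Lipschitz in the supremum norm.

**Algorithm 1.** Start with $G=0$. In each life:

1. Let $\rho$ be the forecaster's reference, and set the *plan* to $\pi^*_\rho$.
2. At each step, with probability $q$, begin an *experiment*. Replace the plan by the policy $\pi$ that Lemma 6 gives for the current position $x$, and add $(D^\pi_{x,\rho}-\eta)_+$ to $G$.
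3. At each step, act according to the plan, and pass the query and observation to the forecaster.

An experiment lasts until the next one begins or the life ends. The decision in line 2 and the plan use independent parts of the coin. Without restarts, the algorithm simulates the ends of lives itself and continues from the current history.

**Analysis.** Probabilities below refer to the true environment unless stated otherwise.

**Theorem 4.** *Let $T\le\infty$, and suppose the experts form a $(\zeta,T+d)$-cover. With probability at least $1-\delta$, at most $O(mL/q)$ of the first $T$ steps of Algorithm 1 are $5\epsilon$-mistakes. This holds with or without restarts.*

This gives the upper bound in Theorem 1, since $q=1$ when $\gamma=0$. We use three lemmas. Let $\mu_t$ and $\rho_t$ be the true and forecast laws of the $t$th observation, and put $\ell_t=(D(\mu_t,\rho_t)-162\zeta)_+$.

**Lemma 5.** *There is a deterministic forecaster such that, for adaptively chosen queries, $\sum_{t\le T+d}\ell_t\le16L$ with probability at least $1-\delta/6$.*

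**Lemma 6.** *For every $x$, $\rho$ and $G$ there is a policy $\pi$ such that $G'=G+(D^\pi_{x,\rho}-\eta)_+$ has the following properties.*

(i) *$G'(\nu)-G(\nu)\ge1/(4m)$ for every active challenger $\nu$ of $\rho$ at $x$.*

(ii) *Either $\pi$ makes no $\epsilon$-mistake for $\rho$ on any record, or $\eta\le c^\pi_{x,\rho}\le2m\big(\Phi(G)-\Phi(G')\big)$.*

**Lemma 7.** *With probability at least $1-\delta/3$, the conclusion of Lemma 5 holds and $\mu$ remains active through step $T$.*

We also need one consequence of Lemma 12(c). Consider any behaviour over at most $d$ steps with no restart in between. Since $13\cdot162\,d\zeta\le\eta/2$, its laws $P_\mu$ and $P_\rho$ satisfy
$$D(P_\mu,P_\rho)\le13\,\mathbf E_\mu\min\Big\{1,\sum\ell_t\Big\}+\eta/2,\tag{6}$$
where the sum is over those steps.

**Proof of Theorem 4.** Let $V^{\rm alg}$ denote the value of the algorithm's actual continuation. A new experiment begins in the next $d-1$ steps with probability at most $q(d-1)\le\epsilon$, and later ones affect the value by at most $\gamma^d$. Without restarts, the algorithm also switches to an optimal policy for $\rho$ at the simulated end of a life, which only increases the value under $\rho$. In both settings,
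$$V^{\rm alg}_\rho\ge V^{\rm plan}_\rho-\epsilon-\gamma^d.$$

Consider three types of step.

1. $\mu$ challenges $\rho$ at the current position.
2. The plan makes an $\epsilon$-mistake for $\rho$.
3. $|V^{\rm alg}_\mu-V^{\rm alg}_\rho|>\epsilon$.

At any other step,
$$V^*_\mu\le V^*_\rho+\epsilon\le V^{\rm plan}_\rho+2\epsilon\le V^{\rm alg}_\rho+4\epsilon\le V^{\rm alg}_\mu+5\epsilon.$$
We count the three types on the event of Lemma 7. The counts use Lemma 13 four times, each with failure probability $\delta/6$.

*Type 1.* Each such step begins an experiment with probability $q$. By Lemma 6(i), at most $4mB$ of them do so. Hence there are at most $(8mB+2L)/q$ such steps.

*Type 2.* These steps occur only in experiments satisfying the second alternative of Lemma 6(ii). The costs of those experiments sum to at most $2mB$. By (1), such an experiment with cost $c\ge\eta$ contains a step of type 2 with probability at most
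$$2c+4D^\pi_{x,\rho}(\mu)\le6c+4\big(G'(\mu)-G(\mu)\big).$$
These bounds sum to at most $16mB$. So at most $32mB+L$ experiments contain a step of type 2. Each step of type 2 is the last of its life with probability $1/H$, and this happens at most once per experiment. Hence there are at most $2H(32mB+2L)$ such steps.

*Type 3.* Up to a remainder in $[0,\gamma^d]$, the value is the expectation of a $[0,1]$-valued function of the next $d$ steps, cut off at a restart. At a step of type 3, the two laws of these steps are therefore at distance at least $\epsilon^2/8$. By (6), $\min\{1,\sum\ell_t\}$ over the next $d$ steps has conditional mean at least $\epsilon^2/208$.

Open a window of $d$ steps at each step of type 3 that lies in no earlier window. The windows are disjoint, so their losses total at most $16L$. By Lemma 13 there are at most $208\cdot34L/\epsilon^2$ windows, and they contain every step of type 3.

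Since $H\le2d\le2/q$ and $\epsilon^{-2}\le m$, each count is $O(mL/q)$. ∎

Of the three lemmas, Lemma 6 is the central one, and it is the only one that uses the challenge number. The forecaster combines defensive forecasting (Vovk et al., 2005) with the robust test statistic of Suresh (2021).

**Proof of Lemma 5.** Keep positive weights $w_i$, initially $1/N$. At the current query, let $\xi_i$ be the prediction of expert $i$. For a distribution $p$, let $s_i(p)\in[0,1/2]$ be a continuous function of $D(\xi_i,p)$ that is $0$ up to $40\zeta$ and $1/2$ from $80\zeta$ on.

The map $p\mapsto p+\sum_iw_is_i(p)(\xi_i-p)$ sends the simplex continuously into itself. Predict a fixed point $p$, which exists by Brouwer's theorem. On observing $o$, multiply $w_i$ by
$$f_i=1-s_i+s_i\,\xi_i(o)/p(o).$$
If $p(o)=0$, the fixed-point equation forces $s_i\xi_i(o)=0$ for all $i$, and we put $f_i=1$. The same equation shows that the weights always sum to one.

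Fix an expert with $D(\xi,\mu_t)\le\zeta$. Put $b=(p-\xi)/(p+\xi)\in[-1,1]$ with $0/0=0$, and let $\Delta=\sum_o(p+\xi)b^2\ge2D(\xi,p)$. Then $\mathbf E_\xi b=-\Delta/2$ and $\mathbf E_\xi b^2\le\Delta$. Write
$$\mu_t-\xi=2\sqrt\xi\,(\sqrt{\mu_t}-\sqrt\xi)+(\sqrt{\mu_t}-\sqrt\xi)^2.$$
Cauchy–Schwarz gives
$$\mathbf E_{\mu_t}b\le-\Delta/2+2\sqrt{2\zeta\Delta}+2\zeta\le-\Delta/4+10\zeta.$$
This is at most $-D(\xi,p)/4$ whenever $s>0$. Since $f=(1-2s)+2s\,\frac{p+\xi}{2p}$, convexity gives $1/f\le1+2sb$, which also holds if $p(o)=0$. Thus $\mathbf E_{\mu_t}[1/f]\le1-sD(\xi,p)/2$.

It follows that $\exp\big(\frac12\sum_ts_iD(\xi_i,p)\big)/(Nw_i)$ is a supermartingale starting at one, provided we stop it before the first query at which expert $i$ is further than $\zeta$ from the truth. By Ville's inequality, with probability at least $1-\delta/6$ none of these $N$ processes reaches $6N/\delta$.

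The covering expert is never stopped, and its weight is at most one. Its distances $D(\xi,p)$ of size at least $80\zeta$ therefore sum to at most $8L$. The claim follows from $D(\mu_t,p)\le2\zeta+2D(\xi,p)$. ∎

**Proof of Lemma 6.** We omit the subscripts $x,\rho$. Let $\mathcal C$ be the closure, in the supremum norm, of the set of pairs $(c^\pi,D^\pi)$. If the first coin selects between two policies, then both coordinates are averaged, because the coin is part of the record. So $\mathcal C$ is convex. By (2), for every $k$ it lies within $\gamma^k$ of a bounded finite-dimensional set. So it is compact.

For $(c,g)\in\mathcal C$, $u\in K$, and a finitely supported measure $y\ge0$ on the active challengers, define
$$F(c,g;u,y)=\frac{c+|y|}m-\langle u+y,g\rangle+\langle u,B-G\rangle-\Phi(G).$$
We claim that for each $(u,y)$ some policy makes $F\le0$.

If $m\langle u+y,D^\pi\rangle>c^\pi+|y|$ for some $\pi$, that policy works, because $\langle u,B-G\rangle\le\Phi(G)$.

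Otherwise, put the term $(x,\rho,y)$ in front of an $m$-elusive sequence representing $u$. The result satisfies (5), so $u+y\in K$. Since $y$ is supported on active environments,
$$\Phi(G)\ge\langle u,B-G\rangle+|y|.$$
Now $\pi^*_\rho$ works, because its cost is zero.

The function $F$ is affine and continuous on the compact convex set $\mathcal C$, and affine in $(u,y)$, which ranges over a convex set. By the minimax theorem (Fan, 1953), a single $(c,g)\in\mathcal C$ makes $F\le0$ for all $(u,y)$. Taking $y$ to be an arbitrarily large point mass shows that $g\ge1/m$ on the active challengers. Taking $y=0$ and the supremum over $u$ shows that
$$c\le m\big(\Phi(G)-\Phi(G+g)\big).$$

Choose $\pi$ with $(c^\pi,D^\pi)$ within $\eta$ of $(c,g)$. Then $G'\ge G+g-2\eta$, which gives (i) and
$$c^\pi\le m\big(\Phi(G)-\Phi(G')\big)+3m\eta.$$
If $c^\pi\ge6m\eta$, then (ii) follows. Otherwise use $\pi^\circ$, which satisfies the first alternative of (ii). By (4), on the active challengers,
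$$D^{\pi^\circ}-\eta\ge\tfrac12(1/m-\eta)-6m\eta-\eta\ge\frac1{4m}.\qquad∎$$

**Proof of Lemma 7.** Let $X_k$ be $\min\{1,\sum\ell_t\}$ over the first $d$ steps of the $k$th experiment, or over all its steps if there are fewer. Let $\bar X_k$ be its conditional mean when the experiment begins, with plan $\pi$ at position $x$. Cutting a life off after $d$ steps changes its distance by at most $\gamma^d$, by Lemma 12(b). Hence (6) gives
$$\big(D^\pi_{x,\rho}(\mu)-\eta\big)_+\le13\,\mathbf E\min\Big\{1,\sum\ell_t\Big\},$$
where $\pi$ runs for $d$ steps or until the life ends.

Independently of that run, line 2 calls for no new experiment in the next $d-1$ steps with probability at least $1/2$. So the experiment adds at most $26\bar X_k$ to $G(\mu)$. By Lemmas 5 and 13, $G(\mu)\le26(32L+2L)\le B-1$ through step $T$. ∎

## 5 Compact Case

Let $\|\nu-\nu'\|=\sup_{h,a,o}|\nu(o|h,a)-\nu'(o|h,a)|$. A class is *totally bounded* if it has a finite net of every positive radius, or equivalently if its closure is compact.

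By coupling, values differ by at most $H|\mathcal O|\,\|\nu-\nu'\|$. When all rewards are allowed, the bets of Section 6 show that the supremum of the value differences is at least $\|\nu-\nu'\|$. In that case this metric is equivalent to the value metric of LHS.

**Theorem 8.** *If $\mathcal M$ is totally bounded, then $\chi_\epsilon<\infty$, and the upper bound of Theorem 1 holds with $N$ the size of a net of radius $\zeta/|\mathcal O|$.*

**Proof.** The first claim follows from Proposition 3(b). The net is a $(\zeta,\infty)$-cover, so Theorem 4 applies. ∎

**Finite MDPs.** Suppose the observation is the next state of an MDP with $S$ states. Take an eluder sequence of length $n$, and let $k$ be least with $\gamma^k\le\epsilon^2/16$. Let $v_j(s,a)$ be the expected number of visits to $(s,a)$ in the first $k$ steps of the $j$th life under $\nu_*$. Let $g_j(s,a)$ be the one-step distance between $\nu_j$ and $\nu_*$, and put $W_j=k/(S|A|)+\sum_{i<j}v_i$.

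Parts (b) and (c) of Lemma 12 give $\langle v_j,g_j\rangle\ge\epsilon^2/208$. Part (a), applied at each of the $k$ steps, gives $\langle W_j,g_j\rangle\le9k$. So at each $j$ some coordinate of $W_j$ grows by a factor of at least $1+\epsilon^2/(1872k)$. The product of the coordinates grows in total by at most $(n+1)^{S|A|}$.

Hence $\chi_\epsilon=\tilde O(S|A|H/\epsilon^2)$. Since $\log N=\tilde O(S^2|A|)$, Algorithm 1 has polynomial sample-complexity on the class for which the bound of LHS is exponential. It does not match the best algorithms tuned to MDPs.

## 6 Unbounded Environment Classes

Label the nodes of a complete binary tree by tuples $(h,a,o,\theta)$. The tree is *$\alpha$-shattered* if for every path $\sigma$ of signs there is $\nu_\sigma\in\mathcal M$ with
$$\sigma_j\big(\nu_\sigma(o_j|h_j,a_j)-\theta_j\big)\ge\alpha$$
at every node of the path. The sequential fat-shattering dimension $\mathrm{fat}_\alpha$ is the supremum of the depths of such trees. A class is *noisy* if all its observation probabilities are at least some $\beta>0$.

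**Theorem 9.** *Let $|A|\ge2$, and let $\mathcal R$ contain all reward functions. For every sufficiently small $\epsilon$, the quantity $\Lambda_T=\Lambda_T(\epsilon,1/4)$ behaves as follows as $T\to\infty$.*

1. *If $\mathcal M$ is totally bounded, then $\Lambda_T\le\Lambda_\infty<\infty$.*
2. *If it is not, but all $\mathrm{fat}_\alpha$ and $\chi_\alpha$ are finite, then $\Lambda_T=O(\log T)$. If $\mathcal M$ is also noisy, then $\Lambda_T=\Theta(\log T)$.*
3. *If all $\mathrm{fat}_\alpha$ are finite and some $\chi_\alpha$ is infinite, then $\Lambda_T=\Omega(\sqrt T)$ and $\Lambda_T=O(\sqrt{T\log T})$.*
4. *If some $\mathrm{fat}_\alpha$ is infinite, then $\Lambda_T=\Theta(T)$.*

*In particular, a noisy class has finite sample-complexity at every accuracy if and only if it is totally bounded.*

The constants may depend on everything except $T$. Only the lower bounds in cases 2 and 4 use the assumption on $\mathcal R$, and they use it through bets.

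The *bet* $(h,a,o,\theta)$ is a position at history $h$ whose reward is fixed for the whole life by the first step. If the first action is $a$, the reward is one when the first observation is $o$, and zero otherwise. Every other first action earns $\theta$. The two options thus have values $\nu(o|h,a)$ and $\theta$.

**Proof of the upper bounds.** Case 1 is Theorem 8, and case 4 is trivial.

For the others we use a result of Rakhlin et al. (2010), which extends Ben-David et al. (2009). Suppose a $[0,1]$-valued class has finite sequential fat-shattering dimension at every scale, and fix $\alpha>0$. Then there are $T^{O(1)}$ experts such that, for every function and every sequence of $T$ inputs, one expert is accurate to within $\alpha$ throughout.

Apply this to each observation $o$ and take all combinations. Let each combination predict a distribution within $\alpha$ of its coordinates, when one exists. For any fixed $\zeta$, this gives a $(\zeta,T+d)$-cover with $L=O(\log T)$. Case 2 now follows from Theorem 4.

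In case 3, choose $k$ with $\gamma^k\le\epsilon^2/4$ and put $m=4|A|^k/\epsilon^2$. Run Algorithm 1 with the uniformly random policy as every experiment. By (2) and (3), this policy has $D\ge1/m$ for every challenger, so Lemma 6(i) holds.

Lemma 7 and the counts of types 1 and 3 are unchanged, and they remain valid for any smaller $q$. There are $O(qT+L)$ experiments by Lemma 13, and hence $O(qT+L)$ steps of type 2. The total is $O(L/q+qT)$. Take $q=\sqrt{L/T}$. ∎

**Proof of the lower bounds.** Case 3 follows from Theorem 10 below.

*Case 2.* For some $\alpha>0$ there are $\nu_1,\nu_2,\ldots\in\mathcal M$ with $\|\nu_i-\nu_j\|>4\alpha$ for $i\ne j$. There are countably many triples $(h,a,o)$, so we may assume that $\nu_i$ converges pointwise to an environment $\nu_\infty$. Its probabilities are at least $\beta$.

After discarding at most one index, each $\nu_i$ differs from $\nu_\infty$ by more than $2\alpha$ at some triple. Let $x_i$ be the bet on that triple, with $\theta$ at the midpoint. Call a first action at $x_i$ *bold* if it is optimal for $\nu_i$. Bold actions are $\alpha$-mistakes for $\nu_\infty$, and the others are $\alpha$-mistakes for $\nu_i$.

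Suppose an agent witnesses $\Lambda_T(\alpha,1/4)\le k$. The adversary plays blocks, the $i$th consisting of $k+1$ lives from $x_i$. By pointwise convergence, we can choose a subsequence recursively so that, for each $i$:

- bold actions at $x_1,\ldots,x_{i-1}$ are $\alpha$-mistakes for $\nu_i$;
- the laws of the first $i-1$ blocks under $\nu_i$ and $\nu_\infty$ are within $1/8$ in total variation.

Put $s=8H(k+1)$ and $n=\lfloor T/s\rfloor$. Let $F_i$ be the event that block $i$ lasts at most $s$ steps and contains a bold action, and that at most $k$ earlier blocks contain one. At most $k+1$ of these events occur.

By Markov's inequality, block $i$ exceeds $s$ steps with probability at most $1/8$, and the first $n$ blocks exceed $T$ steps with probability at most $1/8$. The agent's guarantee therefore gives $P_{\nu_i}(F_i)\ge1/2$ for $i\le n$. On $F_i$, the likelihood ratio of block $i$ is at most $\beta^{-s}$, so
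$$\tfrac12\le P_{\nu_i}(F_i)\le\tfrac18+\beta^{-s}P_{\nu_\infty}(F_i).$$
Summing over $i$ gives $3n/8\le(k+1)\beta^{-8H(k+1)}$. Hence $k=\Omega(\log T)$.

*Case 4.* Let $\epsilon<\alpha$ and $n=\lfloor T/(20H)\rfloor$. Take an $\alpha$-shattered tree of depth $ns$, with $s$ to be chosen. Draw a uniform path $\sigma$ and let $\mu=\nu_\sigma$. For life $k$, draw $j_k$ uniformly from the $k$th group of $s$ levels, and offer the bet at level $j_k$ of the path. The first action is a mistake unless it guesses $\sigma_{j_k}$ correctly.

Let $W$ consist of all coins, all life lengths, and $j_1,\ldots,j_{k-1}$. Let $Y$ consist of the observations of the earlier lives. The guess is a function of $W$, $Y$, $j_k$ and $\sigma_{<j_k}$, and $j_k$ is independent of $(\sigma,W,Y)$. By the chain rule for mutual information,
$$\sum_jI(\sigma_j;Y\mid\sigma_{<j},W)\le nH\log|\mathcal O|.$$
The average over the $k$th group tends to zero as $s\to\infty$. By Pinsker's inequality, for large $s$ each guess is wrong with probability at least $0.49$.

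So at least $n/4$ guesses are wrong with probability at least $0.32$. The $n$ lives fit into $T$ steps with probability at least $0.95$. Both events hold with probability above $1/4$, which gives $\Lambda_T\ge n/4$. ∎

All four cases occur. Take $\gamma=0$ and binary observations. The probability of a one is $3/4$ on an unknown set $U$ of time-action pairs, and $1/4$ elsewhere.

- Finitely many sets $U$ give case 1.
- The sets $\{t\}\times A$ give case 2. Acting greedily on action-independent forecasts makes $O(\log T)$ mistakes by Lemma 5.
- The singletons $\{(t,a)\}$ give case 3, as in the apple example.
- All sets give case 4.

For deterministic classes the logarithms disappear. If the fat-shattering dimensions are finite, running Littlestone's (1988) algorithm for each observation gives a forecaster with boundedly many errors. Our proofs use the forecaster only through its loss bound, so $L$ can then be constant. The rates are $O(1)$, $\Theta(\sqrt T)$ and $\Theta(T)$.

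## 7 Lower Bound

LHS exhibit one hard class. The following bound holds for every class and every $\mathcal R$, and it completes Theorems 1 and 9.

**Theorem 10.** *For $\epsilon\le1/2$, $\delta\le3/4$ and $T\le\infty$,*
$$\Lambda_T(\epsilon/2,\delta)\ \ge\ 2^{-16}\min\Big\{\chi_\epsilon,\sqrt{T/H}\Big\}-\epsilon^{-2}.$$
*The adversary may fix all starting positions in advance.*

**Proof.** We may assume the minimum exceeds $2^{14}/\epsilon^2$. Take any $m$ strictly between these two numbers, and an $m$-elusive sequence of mass one.

**Shortening the sequence.** Let $M_i=\mathbf E[\sum_{j\ge i}|y_j|\mid\mathcal F_i]$. Condition on a prefix at which $M_i$ is largest, drop the terms before the $i$th, and divide the measures by that largest value, which is at least one. The mass is again one, and now $M_i\le1$ always.

Next, keep each term with $|y_i|<1/m$ independently with probability $m|y_i|$. If it is kept, rescale its measure to a measure $y_i'$ of mass $1/m$. Expected measures are unchanged, so (5) still holds at the other terms.

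At a rescaled term, the later terms contribute at most $c^\pi+|y_i'|$ to the left side of (5). The original inequality for $\pi^\circ$, which has zero cost, gives $m\langle y_i',D^{\pi^\circ}\rangle\le|y_i'|$. By (4), $m\langle y_i',D^\pi\rangle\le2|y_i'|+2c^\pi$.

Dropping the primes, we have an $(m/3)$-elusive sequence of mass one with $\mathbf En\le m$ and $M_i\le2$.

**A reference experiment.** Fix an agent and put $k=\lfloor m/2^{14}\rfloor$. Draw the sequence. Block $i$ consists of $k$ lives from $x_i$, with observations drawn from $\rho_i$. Call a life *costly* if it contains an $\epsilon$-mistake for its reference. Halt after the $k$th costly life, or when the blocks run out. Let $\mathbf E$ refer to this experiment.

Define a second law $Q$. First draw a triple (sequence, $J$, $\nu$) with probability $\Pr(\text{sequence})\,y_J(\nu)$. Then run the same experiment, but halt after block $J$ at the latest. Let $P$ be the same as $Q$, except that observations are drawn from $\nu$.

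Write $\pi_l$ for the agent's policy in life $l$, and $i(l)$ for the block of that life. In the reference experiment, given $\mathcal F_i$, the lives in the first $i$ blocks are independent of the later terms. So (5) gives
$$
\mathbf E_Q\sum_lD^{\pi_l}(\nu)=\mathbf E\sum_l\sum_{j\ge i(l)}\langle y_j,D^{\pi_l}\rangle\le\frac3m\,\mathbf E\sum_l\big(c^{\pi_l}+|y_{i(l)}|\big)\le\frac{6k}m.\tag{7}
$$
The last step holds because there are at most $k$ costly lives and at most $k$ lives per block. The repaired policies have zero cost, so the same calculation gives
$$\mathbf E_Q\sum_lD^{\pi_l^\circ}(\nu)\le3k/m.\tag{8}$$
Apply Lemma 12(c) with lives as stages. By (7), $D(P,Q)\le78k/m$. So $P$ and $Q$ differ by less than $0.1$ in total variation.

**Counting mistakes.** Call a life *exceptional* if the conditional laws of its remainder under $\nu$ and under its reference $\rho$ are at distance at least $\epsilon^2/32$ in one of three situations:

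- after the first coin, for $\pi_l$;
- at the first mistake for $\rho$, for $\pi_l$;
- at that same step, for $\pi_l^\circ$.

By Lemma 12(a), Markov's inequality, (7) and (8), the expected number of exceptional lives under $Q$ is at most $(64/\epsilon^2)\cdot15k/m$. So there are $k/2$ or more with probability at most $1920/(m\epsilon^2)<0.12$.

In a costly life that is not exceptional, at the first mistake for $\rho$,
$$V^*_\nu\ge V^{\pi_l^\circ}_\nu>V^*_\rho-\epsilon/4>V^{\pi_l}_\rho+3\epsilon/4>V^{\pi_l}_\nu+\epsilon/2.$$
In a life of block $J$ that is not exceptional, at the first step,
$$V^*_\nu>V^*_\rho+\epsilon\ge V^{\pi_l}_\rho+\epsilon>V^{\pi_l}_\nu+\epsilon/2.$$
Either way, the life contains an $\epsilon/2$-mistake for $\nu$. By the halting rule, there are always either $k$ costly lives or $k$ lives in block $J$.

It remains to bound the time. We have
$$\mathbf E_QJ=\mathbf E\sum_jj|y_j|=\mathbf E\sum_{i\le n}M_i\le2m,$$
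so the expected number of steps under $Q$ is at most $2Hkm$. Since $T\ge Hm^2$, the experiment exceeds $T$ steps with probability at most $2^{-13}$.

Under $P$, therefore, more than $k/2\ge2^{-16}m$ of the first $T$ steps are $\epsilon/2$-mistakes with probability at least $1-0.1-0.12-2^{-13}>3/4$. The same holds for some fixed $\nu$ and some fixed sequence of starting positions. Let $m$ increase to the minimum in the statement. ∎

**Why restarts are needed.** Adding a trap to any class reduces its sample-complexity without restarts to at most one. Merely forbidding traps does not lead to a theorem like Theorem 1 either.

**Proposition 11.** *Let $\gamma=0$, $\epsilon<1/2$, $\delta=1/4$ and $N\ge4$. There are two classes of $N+1$ environments, in which actions never affect later steps, with the following properties. Their optimal action-values agree, and their pairwise one-step distances agree up to an absolute constant factor. Without restarts, one has sample-complexity zero, and the other has sample-complexity at least $N^{3/4}/4-1$.*

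**Proof.** There are $N$ rounds, after which all rewards are zero. Round $i$ begins with $n=\lceil64\log N\rceil$ unrewarded independent bits. They have mean $1/2+\theta$ in $\nu_i$ and are fair in all other environments, including $\nu_0$. Then come $N$ steps of the apple example, in which tasting pays only in $\nu_i$. The two classes have $\theta=1/4$ and $\theta=1/32$.

For $\theta=1/4$, taste exactly when at least $5/8$ of the round's bits are ones. By Hoeffding's inequality this errs with probability at most $N^{-2}$ per round, so with probability at least $3/4$ there is no mistake.

For $\theta=1/32$, suppose an agent has sample-complexity $k<N$. Let $F_i$ be the event that it tastes in round $i$, having tasted at most $k$ times in earlier rounds. Then $P_{\nu_i}(F_i)\ge3/4$. Until that taste, $\nu_i$ and $\nu_0$ differ only in $n$ bits. Cauchy–Schwarz gives
$$9/16\le(1+4\theta^2)^nP_{\nu_0}(F_i)\le2N^{1/4}P_{\nu_0}(F_i).$$
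At most $k+1$ of the $F_i$ occur, so summing over $i$ gives $k+1\ge N^{3/4}/4$. ∎

## 8 Conclusions

**Summary.** Once restarts make traps useless, the challenge number measures the cost of exploration in every class. Algorithm 1 competes with the best restart-proof algorithm tuned to a finite class, up to the slack in Theorem 1. For infinite classes with arbitrary rewards, the challenge number and the fat-shattering dimension decide whether mistakes grow at most logarithmically, like $\sqrt T$, or linearly. If observations are also noisy, the sufficient condition of LHS, in the form of total boundedness, is necessary for a finite bound.

**Running time.** The results are statistical. The potential $\Phi$ optimises over all elusive sequences, and the forecaster solves a fixed-point problem. We make no claim that either can be done efficiently.

**Future work.** The factor $H\log m/\epsilon$ in Theorem 1 may not be optimal. The dependence on $\log N$ is needed for some classes, but it is wasteful for others, including finite MDPs. It also remains open exactly when the sample-complexity is finite if only one reward function is allowed, or if the class is neither noisy nor deterministic.

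## A Technical Results

Part (c) below is a form of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024).

**Lemma 12.** *Let $P,Q$ be laws of a process that is generated in stages by transition kernels and ends almost surely. Let $\tau$ be a stopping time, with $\tau=\infty$ if the process ends first. Let $P',Q'$ be the laws stopped at $\tau$. Let $D_\tau$ be the distance between the conditional laws of the remainder, or zero if $\tau=\infty$.*

(a) *$\mathbf E_PD_\tau\le2D(P,Q)$.*

(b) *$D(P,Q)\le D(P',Q')+\sqrt{P(\tau<\infty)Q(\tau<\infty)}\le2D(P',Q')+2P(\tau<\infty)$.*

(c) *Suppose the number of stages is bounded. Let $\Sigma$ be the sum, over the stages, of the distance between the two conditional laws of that stage. Then $D(P,Q)\le13\,\mathbf E_P\min\{1,\Sigma\}$.*

**Proof.** Write $D'=D(P',Q')$. Factorising the densities gives
$$D(P,Q)=D'+\int\sqrt{p'q'}\,D_\tau.\tag{9}$$
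Part (a) follows from $p'\le(\sqrt{p'}-\sqrt{q'})^2+2\sqrt{p'q'}$ and $D_\tau\le1$. The first inequality in (b) is Cauchy–Schwarz. The second follows from $\sqrt{Q(\tau<\infty)}\le\sqrt{P(\tau<\infty)}+\sqrt{2D'}$.

For (c), stop just before the first stage that would take the running sum above $1/4$. Let $g_t$ be the distance at stage $t$, set to zero after stopping. Let $p_t,q_t$ be the densities of the stopped process before stage $t$. Iterating (9) gives $D'=\sum_t\int\sqrt{p_tq_t}\,g_t$.

Now $\sqrt{pq}\le\frac54p+(\sqrt p-\sqrt q)^2$. Since $g_t$ is known before stage $t$, data processing gives
$$\int(\sqrt{p_t}-\sqrt{q_t})^2g_t\le\int(\sqrt{p'}-\sqrt{q'})^2g_t.$$
Using $\sum_tg_t\le\min\{1/4,\Sigma\}$, we obtain
$$D'\le\tfrac54\,\mathbf E_P\min\{1,\Sigma\}+\tfrac12D'.$$
Also $P(\tau<\infty)\le4\,\mathbf E_P\min\{1,\Sigma\}$. Substituting both bounds into (b) proves (c). ∎

**Lemma 13.** *Let $X_k\in[0,1]$ be adapted, with conditional means $\bar X_k$. Each of the following holds for all $n$ simultaneously with probability at least $1-\delta$:*
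$$\sum_{k\le n}\bar X_k\le2\sum_{k\le n}X_k+2\log\frac1\delta,\qquad\sum_{k\le n}X_k\le2\sum_{k\le n}\bar X_k+\log\frac1\delta.$$

**Proof.** On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp\sum(\bar X_k/2-X_k)$ and $\exp\sum(X_k-2\bar X_k)$ are supermartingales. Apply Ville's inequality. ∎

## B Table of Notation

| Symbol | Meaning |
|---|---|
| $\mu,\ \nu,\ \rho$ | true environment, member of the class, reference |
| $x$ | position: a history and a reward function |
| $H,\ d$ | mean length of a life, truncation horizon |
| $D^\pi_{x,\rho}(\nu)$ | distance between $\nu$ and $\rho$ over one life |
| $c^\pi_{x,\rho}$ | probability that a life contains a mistake for $\rho$ |
| $\pi^\circ$ | repaired policy |
| $\chi_\epsilon$ | challenge number |
| $G,\ B,\ \Phi$ | scores, score budget, potential |
| $q$ | probability of beginning an experiment |
| $\eta,\ \zeta$ | score tolerance, cover radius |
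| $\Lambda_T$ | optimal mistake bound over $T$ steps, with restarts |
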